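# Exact Dictionary Learning Is Computationally Equivalent to Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when an overcomplete dictionary can be recovered exactly, in polynomial time, from sparse combinations of its atoms. Alternating minimization does this by running a compressed sensing decoder on each sample, so it stops working where decoders stop working. We show that every efficient algorithm shares this limitation. Consider a Gaussian or smoothed dictionary with $r$ atoms, random supports and Gaussian coefficients. Any polynomial-time method that estimates even one entry of the dictionary from $n$ samples to accuracy $r^{-C}n^{-1/2}$ can be turned into a polynomial-time decoder. This decoder uses an arbitrarily small fraction of extra measurements and succeeds on an inverse polynomial fraction of signals. Conversely, any such decoder that tolerates inverse polynomial noise makes alternating minimization, started from a moment estimate, converge linearly to the true dictionary. Stable dictionary learning and compressed sensing therefore have the same computational threshold. Exact recovery is efficient up to the Donoho–Tanner curve. Wherever decoding is hard, the best efficient rate is $n^{-1/2}$, although exact recovery remains statistically possible.

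## 1 Introduction

In sparse coding, each observation is a combination of a few atoms from an unknown dictionary. The $n$ samples are the columns of
$$Y=A^*X^*+\sigma Z,\qquad A^*\in\mathbb R^{d\times r},\quad X^*\in\mathbb R^{r\times n},$$
where each column of $X^*$ has $s$ non-zero entries and $Z$ is noise. The task is to learn the atoms, which are the columns of $A^*$. We are interested in the overcomplete case $r\ge d$, with little or no noise.

The standard method is alternating minimization. It decodes the coefficients of each sample with the current dictionary, and then refits the dictionary by least squares. Agarwal, Anandkumar, Jain and Netrapalli [1] proved that it converges linearly to $A^*$ from a good starting point. Their guarantee is one of *exact* recovery: a fixed set of noiseless samples gives any desired precision. An estimator built on empirical moments has an error of order $n^{-1/2}$ instead.

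The analysis in [1] uses compressed sensing as a subroutine, and so inherits its limits. It is not clear that a learner has to pay this price. A decoder sees one sample, while a learner sees polynomially many and never has to output their coefficients. Indeed, moment methods learn $A^*$ approximately at sparsity levels where no efficient decoder is known. The conclusion of [1] suggests that processing all samples jointly might lead to a better method. In this paper, we determine whether decoding is necessary for exact recovery, and whether it is sufficient.

### 1.1 Summary of Results

Our dictionaries are arbitrary bounded matrices plus an inverse polynomial Gaussian perturbation. This includes Gaussian dictionaries. We allow any polynomial overcompleteness and any sparsity $s\le(1-\delta)d$ with $2s<r$, where $\delta>0$ is an arbitrary constant. A *decoder* is given the dictionary and one sample, and must find the support of the sample with inverse polynomial probability.

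We first show that decoding is sufficient (Theorem 3.1). Given any decoder that tolerates inverse polynomial noise, a version of alternating minimization uses polynomially many samples and, after $t$ iterations, has error
$$\big(1-1/\mathrm{poly}(r)\big)^t+\mathrm{poly}(r)\,\sigma .$$
The decoder is a black box, and no initial estimate is required.

Our main result is that decoding is also necessary (Theorem 3.2). Suppose that an efficient algorithm attains error
$$r^{-C}n^{-1/2}$$
for some polynomial $n$, where the constant $C$ does not depend on the algorithm or on $n$. Then there is an efficient decoder in dimension $\lceil(1+\delta)d\rceil$. This holds even if the algorithm is told all entries of $A^*$ but one.

Together, the two theorems show that alternating minimization is universal. If any efficient, noise-tolerant method beats the parametric rate, then alternating minimization recovers the dictionary exactly in a slightly larger dimension. Joint decoding may save polynomial factors, but it cannot move the threshold for stable recovery.

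Both theorems are unconditional. We do not prove that compressed sensing has a hard phase, and our one hardness statement (Corollary 3.3) takes this as its hypothesis. The polynomials in our bounds have large degrees, which we have not tried to optimize.

### 1.2 Related Work

**Alternating minimization for sparse coding:** The guarantee of [1] requires $s=O(d^{1/6})$. Arora et al. [3] and Chatterji and Bartlett [9] reach sparsity about $\sqrt d$. Ruetz and Schnass [23] reach $s=O(d/\log r)$ with fresh samples in each iteration, up to an error floor. Each of these works analyzes a particular decoder, and none gives a converse.

**Guaranteed dictionary estimation:** Clustering methods [4] work below sparsity $\sqrt d$. Sun, Qu and Wright [24] obtain exact recovery at linear sparsity for square dictionaries. Sum-of-squares methods [5, 19] recover overcomplete dictionaries approximately at almost linear sparsity. Novikov and White [21] recover the supports exactly, in polynomial time, for sparsity up to about $d/\log^6 d$. Our Corollary 3.2 gives exact recovery up to the sharp $\ell_1$ threshold. Our initialization is an adaptation of the tensor methods of Goyal, Vempala and Xiao [15] and Bhaskara et al. [6], and we claim no new idea there.

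**Computational barriers:** Dictionary learning is NP-hard in the worst case [25], which says nothing about random instances. For compressed sensing with a Gaussian matrix, there is evidence of a hard phase in which the signal is identifiable but cannot be found efficiently [12, 17]. Non-rigorous calculations for message passing relate the phase diagrams of the two problems [18]. To our knowledge, no reduction from compressed sensing to dictionary learning in the random model was known. The closest results in spirit are those of Montanari [20] and Bresler, Gamarnik and Shah [7]. They reduce approximate counting in graphical models to estimation from sufficient statistics. Our estimator sees all of the raw data.

**Tools:** The reduction uses the integration by parts behind the van Trees inequality [13], and Hájek's projection bound [16]. Lemma A.2 is proved in the same way as the velocity averaging lemma of kinetic theory [14]. Tracking the success probability of an oracle as the noise grows is a device from lattice cryptography; see, for example, [22].

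**Notation:** We write $A_j$ for a column of $A$, $A_{aj}$ for an entry, and $A_S$ for the columns in $S$. The largest absolute entry is $\|A\|_\infty$, and $A^+$ is the pseudo-inverse. For $\xi\in\mathbb R^r$, $e^\xi$ is the diagonal matrix with entries $e^{\xi_j}$. The letter $z$ always denotes a standard Gaussian vector.

We fix constants $\delta\in(0,1/2)$ and $\kappa\ge1$, and take $r$ sufficiently large. The exponent in $r^{O(1)}$ depends **only on $\delta$ and $\kappa$**. The degree of $\mathrm{poly}(r)$ may also depend on the algorithm under discussion. Running time counts arithmetic operations, and algorithms know the numerical parameters of the model.

## 2 Algorithms

Algorithm 1 turns a decoder $\mathcal D$ with noise tolerance $\tau$ into a learner. Its last step is the method of optimal directions [11], with the supports held fixed.

> **Algorithm 1: Alternating minimization with a black-box decoder**
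>
> **Input:** an initial batch of samples, $N$ further samples $Y_1,\dots,Y_N$, and parameters $\zeta_1,\zeta_2$.
>
> 1. Compute the moment estimate of Lemma 3.1 from the initial batch. Apply a uniformly random signed permutation to its columns, and add independent $\mathcal N(0,\zeta_1^2)$ noise to its entries. Call the result $\bar A$.
> 2. For each $i\le N$, independently draw $j,j'$ uniformly from $[r]$, $c$ uniformly from $[-r,r]$, $c'\sim\mathcal N(0,1)$, and $z$. Propose the support
> $$S_i=\Big(\mathcal D\big(\bar A,\;Y_i-c\bar A_j+c'\bar A_{j'}+\tau z\big)\setminus\{j'\}\Big)\cup\{j\}.$$
> 3. Keep sample $i$ if $|S_i|=s$ and $\mathrm{dist}(Y_i,\mathrm{span}\,\bar A_{S_i})\le\zeta_2$. Let $Y$ be the matrix of kept samples, and let $A(0)$ be $\bar A$ with normalized columns.
> 4. For $t=0,1,\dots$, let column $i$ of $X(t+1)$ be $A(t)_{S_i}^+Y_i$ on $S_i$ and zero elsewhere. Let $A(t+1)$ be $YX(t+1)^+$ with normalized columns.

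Step 2 guesses one term of the sample and exchanges it for a random term. Without this exchange, a weak decoder might never succeed on the samples that contain a given atom.

Algorithm 2 goes in the other direction. It is built from an estimator $\hat\alpha$ of the entry $A_{11}$ of a $d\times r$ dictionary $A$. The estimator is given $n$ samples and all other entries of $A$, and is meant to have accuracy $\epsilon$ at noise level $\sigma$. The algorithm has two modes. Each specifies a noise level $\lambda$, a statistic $f\in[-1,1]$, a coordinate $a$ and a polynomial $q$.

| Mode | $\lambda$ | $f$ | $a$ | $q(z)$ |
|---|---|---|---|---|
| I | $\lambda_*$ | $(\hat\alpha-A_{11})/\epsilon$, clipped to $[-1,1]$ | $1$ | $1$ |
| II | log-uniform on $[\sigma,\lambda_*]$ | $\mathbf 1\{\lvert\hat\alpha-A_{11}\rvert<\epsilon\}$ | uniform on $[d]$ | $z_a$ |

> **Algorithm 2: Decoding with a black-box estimator**
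>
> **Input:** a dictionary $M\in\mathbb R^{m\times r}$ and one sample $y\in\mathbb R^m$.
>
> 1. Pick a mode at random, and draw $\lambda$ and $a$. Draw $\xi\in\mathbb R^r$ with i.i.d. entries of density $\omega(u)=\frac2\eta\sin^2(\pi u/\eta)$ on $[-\eta,0]$.
> 2. Repeat the following $\mathrm{poly}(r)$ times, and let $\hat v$ be the average of the recorded vectors.
>    - Draw $h$ uniformly from $[-1,1]^{d\times2}$, and put $H=[\,I_d\;\;\eta h\;\;0\,]\in\mathbb R^{d\times m}$.
>    - Draw $\theta\in\mathbb R^r$ with i.i.d. exponential entries of mean $1/K$, and put $A=HMe^{\xi+\theta}$.
>    - Simulate $n-1$ samples from $A$ at noise level $\lambda$. Add the sample $Hy+\lambda z$, shuffle, and run the estimator.
>    - Record $f\cdot H^\top\big(zq(z)-\nabla q(z)\big)$.
> 3. Let $U=\{j:|\langle\hat v,M_j\rangle|\le\mu\|\hat v\|/r\}$, and add $k$ independent uniform indices to $U$.
> 4. Output the indices of the $s$ largest entries, in magnitude, of $M_U^+y$.

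The vector $\hat v$ measures how the estimator reacts when the planted sample moves. We will show that it is often nearly orthogonal to the atoms used by that sample.

## 3 Main results and their proofs

We state the assumptions and the two reductions, and then derive their consequences. Section 3.4 outlines the proofs.

### 3.1 Assumptions

**(A1) Smoothed Dictionary:** $A^*=A^\circ+\rho G$, where $r^{-\kappa}\le\rho\le1$ and $G$ has i.i.d. $\mathcal N(0,1)$ entries. The matrix $A^\circ$ is independent of $G$ and satisfies $\|A^\circ\|_\infty\le1$. Its law is invariant under signed permutations of the columns.

**(A2) Overcompleteness:** $d\le r\le d^\kappa$.

**(A3) Sparse Coefficients:** The columns of $X^*$ are independent. Each has a uniformly random support of size $s$, where $1\le s\le(1-\delta)d$ and $2s<r$.

**(A4) Non-zero Entries and Noise:** The non-zero entries of $X^*$ and the entries of $Z$ are i.i.d. $\mathcal N(0,1)$. The matrices $A^*$, $X^*$ and $Z$ are independent, and $\sigma\le1$.

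**(A5) Choice of Parameters:** We set
$$\beta=\frac{r^{-\kappa}}{20},\qquad \mu=\rho\, r^{-1-16/\delta},\qquad \eta=\frac{\beta\rho}{5r^5},\qquad K=\frac{20r}{\eta}.$$
Algorithm 2 also uses $\epsilon=r^{-C}/\sqrt n$, $J=1+\log(1/\sigma)$ and $\lambda_*=\max\{\sigma,\epsilon/(dJ)\}$. The other parameters are fixed in the proofs.

Taking $A^\circ=0$ and $\rho=d^{-1/2}$ gives the *Gaussian dictionary*. One may also take $A^\circ$ to be any fixed bounded matrix with its columns shuffled and randomly signed. This does not change the law of the samples. From now on, $x$ denotes a random vector distributed as a column of $X^*$.

**Definition 1.** The error $\mathrm{err}(A,A^*)$ is the largest Euclidean distance between corresponding columns, after both matrices are normalized and the columns of $A$ are optimally permuted and signed.

**Definition 2.** A randomized polynomial-time algorithm $\mathcal D$ is a *$(p,\tau)$-decoder* for a random matrix $A$ if there is $\gamma\ge1/\mathrm{poly}(r)$ such that, with probability at least $p$ over $A$,
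$$\mathbb P\big[\mathcal D(A,Ax+\tau z)=\mathrm{Supp}(x)\;\big|\;A\big]\ge\gamma .$$
A matrix satisfying this inequality is *good* for $\mathcal D$.

### 3.2 Guarantees for Alternating Minimization and a Converse

**Theorem 3.1 (Decoding gives exact recovery).** *Assume (A1)–(A5), and suppose $A^*$ has a $(p,\tau)$-decoder with $\tau\ge1/\mathrm{poly}(r)$. There are $L=\mathrm{poly}(r)$ and parameters for Algorithm 1, using $\mathrm{poly}(r)$ samples, such that for each $0\le\sigma\le1/L$, with probability at least $p-r^{-\kappa}$,*
$$\mathrm{err}(A(t),A^*)\le(1-1/L)^t+L\sigma\qquad\text{for all }t\ge0 .$$

**Theorem 3.2 (Beating the parametric rate gives decoding).** *Let $m=\lceil(1+\delta)d\rceil\le r$. Let $M\in\mathbb R^{m\times r}$ satisfy (A1), let $A^*$ consist of its first $d$ rows, and assume (A2)–(A5). There is a constant $C=C(\delta,\kappa)$ with the following property. Let $n\le\mathrm{poly}(r)$ and $\sigma\ge2^{-\mathrm{poly}(r)}$. Suppose a polynomial-time algorithm, given $n$ samples, achieves either of the following with probability at least $p$.*

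*(a) Given also every entry of $A^*$ other than $A^*_{11}$, it outputs $\hat\alpha$ with $|\hat\alpha-A^*_{11}|<r^{-C}/\sqrt n$.*

*(b) It outputs $\hat A$ with $\mathrm{err}(\hat A,A^*)<r^{-C}/\sqrt n$.*

*Then $M$ has a $\big(p-r^{-\kappa},\ \sigma/\mathrm{poly}(r)\big)$-decoder.*

**Remarks:** Theorem 3.2 also covers noiseless algorithms that read their samples to $b\le\mathrm{poly}(r)$ binary places. Given $x$ and $A^\circ$, each coordinate of $A^*x$ is Gaussian with variance $\rho^2\|x\|^2$. Hence noise of level $2^{-b-3r}$ changes the digits that are read with probability $2^{-\Omega(r)}$. The resulting decoder also works on noiseless input, since it can add noise itself.

The constant $C$ does not depend on the degree of the polynomial $n$. So any efficient estimator with error $\mathrm{poly}(r)\,n^{-1/2-c}$, for a fixed $c>0$, yields a decoder. The exponent $1/2$ is sharp, because Lemma 3.1 attains it without decoding.

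The proof of Theorem 3.1 does not use the running time of $\mathcal D$. By Lemma A.1, exhaustive search for the nearest span of $s$ atoms decodes with $\tau=\mu/r^4$ and $\gamma=1/2$, for all but an $r^{-\kappa}$ fraction of dictionaries. Exact recovery from polynomially many samples is therefore statistically possible throughout our model.

### 3.3 Using the Reductions to Characterize Exact Recovery

**Corollary 3.1 (Universality).** *Suppose the hypothesis of Theorem 3.2 holds at some noise level $\sigma\ge1/\mathrm{poly}(r)$. Then Algorithm 1, with a suitable polynomial-time decoder, learns $M$ with the guarantee of Theorem 3.1 and probability at least $p-2r^{-\kappa}$.*

This follows by composing the two theorems. To express it as a threshold, take the Gaussian dictionary with $s=\lfloor s_0r\rfloor$ and $d=\lfloor d_0r\rfloor$, where $0<s_0<1/2$ is fixed and $s_0<d_0<1$. Call $d_0$ *decodable* if there is a $(1-o(1),1/\mathrm{poly}(r))$-decoder. Call it *stably learnable* if there are $n,L\le\mathrm{poly}(r)$ such that, for every $0<\sigma\le1/L$, error $L\sigma$ can be attained from $n$ samples with probability $1-o(1)$ in time $\mathrm{poly}(r,\log(1/\sigma))$. A stable learner satisfies Theorem 3.2(b) at $\sigma=r^{-C}/(2L\sqrt n)$. Since $\delta$ is arbitrary,
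$$\inf\{d_0:\ d_0\text{ is stably learnable}\}=\inf\{d_0:\ d_0\text{ is decodable}\}.$$

We next instantiate both sides. For $g\sim\mathcal N(0,1)$, let
$$\psi(u)=\inf_{c\ge0}\big\{u(1+c^2)+(1-u)\,\mathbb E(|g|-c)_+^2\big\}.$$
This is the Donoho–Tanner curve [10, 2], and $r\psi(s/r)\le2s\log(r/s)+2s$.

**Corollary 3.2 (Exact recovery up to the $\ell_1$ threshold).** *For the Gaussian dictionary, assume (A2)–(A5) and $d\ge(1+\delta)\,r\psi(s/r)$. Then Algorithm 1 with $\ell_1$ decoding satisfies the conclusion of Theorem 3.1 with probability at least $1-2r^{-\kappa}$.*

**Proof:** Fix $x$. By [26, Corollary 3.5 and (4.3)–(4.5)], with probability $1-e^{-\Omega(d)}$ over the dictionary, constrained $\ell_1$ minimization recovers $x$ to within a constant times the bound on the noise norm. Take $\tau=r^{-4}$ and noise bound $\tau r$. The $s$ largest entries then give the support whenever $\|z\|\le r$ and all non-zero $|x_j|$ exceed $r^{-2}$. By Markov's inequality, this is a $(1-e^{-\Omega(d)},\tau)$-decoder with $\gamma=1/2$. $\square$

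**Corollary 3.3 (The optimal efficient rate in the hard phase).** *In the setting of Theorem 3.2, suppose that every polynomial-time algorithm finds $\mathrm{Supp}(x)$ from $(M,Mx)$ with probability $r^{-\omega(1)}$. Then every polynomial-time learner that reads $n\le\mathrm{poly}(r)$ noiseless samples to polynomial precision has error at least $r^{-C}n^{-1/2}$, with probability at least $1-3r^{-\kappa}$. Error $r^{O(1)}n^{-1/2}$ is attainable in polynomial time, and exact recovery is attainable with exhaustive search.*

This follows from Theorem 3.2, Lemma 3.1 and the remarks above.

### 3.4 Overview of Proof

Theorem 3.1 rests on three lemmas. The first gives any inverse polynomial accuracy, whether or not decoding is possible.

**Lemma 3.1 (Moment initialization).** *There is a polynomial-time estimate $\tilde A$ from $n$ samples such that, with probability at least $1-\beta$, some signed permutation $\Pi$ satisfies $\|\tilde A-A^*\Pi\|_F\le r^{O(1)}(n^{-1/2}+\sigma)$.*

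The decoder may succeed on an arbitrary small subset of samples. The next lemma shows that the decoded samples still determine every atom. Let $P_S^\perp$ be the projection onto the orthogonal complement of $\mathrm{span}\,A_S^*$. Call $E\in\mathbb R^{d\times r}$ *transversal* if $E_j\perp A_j^*$ for all $j$.

**Lemma 3.2 (Decoded samples determine the dictionary).** *For a decoder as in Theorem 3.1, there is $\gamma'\ge1/\mathrm{poly}(r)$ with the following property. Suppose $\|A^*\|_\infty\le r$, every $s+1$ columns of $A^*$ have smallest singular value at least $\mu$, $\bar A$ is good, and $\|\bar A-A^*\|_F+\sigma\le\gamma'$. Let $b(x)$ be the probability that step 2 of Algorithm 1 proposes the true support of a sample with coefficients $x$. Then every transversal $E$ satisfies*
$$\mathbb E_x\big[b(x)\|P^\perp_{\mathrm{Supp}(x)}Ex\|^2\big]\ge\gamma'\|E\|_F^2 .$$

**Lemma 3.3 (Local linear convergence).** *Let $Y=A^*X+W$, where $A^*$ has unit columns and $X_i$ is supported on $S_i$. Let $L_0\ge1$. Suppose that $\|X\|_F\le L_0$, that $\sigma_{\min}(A^*_{S_i})\ge1/L_0$ for all $i$, and that*
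$$\sum_i\|P_{S_i}^\perp EX_i\|^2\ge\|E\|_F^2/L_0^2\quad\text{for all transversal }E.\tag{1}$$
*If $\|A(0)-A^*\|_F+\|W\|_F\le1/(2000L_0^5)$, then step 4 of Algorithm 1 satisfies*
$$\|A(t)-A^*\|_F\le\big(1-1/(800L_0^4)\big)^t+20L_0\|W\|_F .$$

We turn to Theorem 3.2. Fix a mode and its values of $\lambda$ and $a$. For any $d\times r$ matrix $A$, let $\varphi(A,y)$ be the expectation of $f$ when one sample equals $y$, the other $n-1$ are drawn from $A$ at noise level $\lambda$, and the samples are shuffled. This is the influence function of the estimator. Put
$$w(A,y)=\mathbb E_z\big[\varphi(A,y+\lambda z)\,(zq(z)-\nabla q(z))\big]=\lambda\nabla_y\,\mathbb E_z\big[\varphi(A,y+\lambda z)\,q(z)\big].\tag{2}$$
The second equality comes from differentiating the Gaussian density. On the input $y=Me^\xi x$, the vector $\hat v$ has mean
$$v(\xi,x)=\mathbb E_{h,\theta}\big[H^\top w\big(HMe^{\xi+\theta},\,HMe^\xi x\big)\big].\tag{3}$$
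By Cauchy–Schwarz, $\|w\|\le\sqrt2$, and so $\|v\|\le2$.

The idea is to compare two directions. An estimator of accuracy $\epsilon$ must notice when all $n$ samples move by $\epsilon$. Its influence function therefore has slope about $1/(n\epsilon)$ in some direction. On the other hand, a move within the span of a sample's own atoms gives another typical sample, and on typical samples $\varphi$ varies by only $n^{-1/2}$. When $\epsilon\ll n^{-1/2}$, the gradient should thus be almost normal to that span.

The obstacle is that $\varphi$ may oscillate rapidly along the span. We cannot average these oscillations away directly, because the span is what we are looking for. Instead, we use the fact that rescaling an atom is the same as inversely rescaling its coefficient. This trades motion of the unknown coefficients for motion of the known dictionary. We then smooth the dependence on the dictionary by mixing in two spare measurements. These are the roles of $\theta$ and $h$.

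In the next two lemmas, the estimator satisfies hypothesis (a). Expectations are over independent $\lambda,a,\xi,x$, and
$$\Lambda=\frac{\beta\lambda_*}{4n\epsilon}\ \ge\ \frac{\beta}{4ndJ}\ \ge\ \frac1{\mathrm{poly}(r)} .$$

**Lemma 3.4 (The gradient is large).** *If $C$ is large enough in terms of $\delta$ and $\kappa$, then with probability at least $p-5\beta$ over $M$, at least one mode has $\mathbb E\|v\|^2\ge\Lambda^2/2$.*

**Lemma 3.5 (The gradient is almost normal).** *With probability at least $1-3\beta$ over $M$, both modes satisfy*
$$\mathbb E\sum_jx_j^2\langle v,M_j\rangle^2\le r^{O(1)}\lambda_*^2/n\le r^{O(1)-2C}\Lambda^2 .$$

### 3.5 Detailed Proofs of Theorems 3.1 and 3.2

We now derive the theorems from these lemmas, whose proofs are in the appendix. With probability $1-e^{-\Omega(r^2)}$, the entries of the dictionary and any polynomial number of standard Gaussians are all at most $r$ in magnitude. We use this without further comment.

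**Proof of Theorem 3.1:** Take $\gamma'$ from Lemma 3.2, and set $N=\lceil12r^3/(\beta\gamma'^2)\rceil$ and $\zeta_2=\mu\beta/(2Nr)$. Next, let $\zeta_1$ be a sufficiently small inverse polynomial. Finally, choose the size of the initial batch and the upper bound on $\sigma$ so that $\sigma\le\zeta_1$ and Lemma 3.1 gives error at most $\beta\zeta_1$.

*The matrix $\bar A$ is good.* After the shuffle in step 1, the signed permutation $\Pi$ that matches the estimate to $A^*$ is uniform and independent of $A^*$. So $A^*\Pi$ has the law of $A^*$, and the remaining samples follow the model with dictionary $A^*\Pi$. We rename this matrix $A^*$.

The law of $\bar A$ is within total variation $2\beta$ of the law of $A^*+\zeta_1G'$, where $G'$ is an independent Gaussian matrix. The latter is within $\beta$ of the law of $A^*$ when $\zeta_1\le\beta\rho/r$. Thus, with probability at least $p-5\beta$, the matrix $\bar A$ is good and $\|\bar A-A^*\|_F\le2r^2\zeta_1$.

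*Step 3 keeps exactly the correct proposals.* With probability at least $1-\beta$, all non-zero coefficients of the $N$ samples have magnitude at least $\beta/(Nr)$. By Lemma A.1, each $A^*X_i^*$ is then at distance at least $2\zeta_2$ from the span of every wrong set of $s$ atoms. Replacing $A^*$ by $\bar A$ changes the projection onto such a span by at most $\|\bar A-A^*\|_F/\mu$. For small $\zeta_1$, wrong proposals are therefore rejected and correct ones are kept.

*The kept samples satisfy (1).* Given $A^*$ and $\bar A$, the quadratic forms
$$E\mapsto\mathbf 1\{S_i\text{ is correct}\}\,\|P_{S_i}^\perp EX_i^*\|^2$$
are i.i.d., and their mean is the form in Lemma 3.2. The matrix of each has expected squared Frobenius norm at most $d\,\mathbb E\|x\|^4\le3r^3$. By Chebyshev's inequality, with probability at least $1-\beta$, their average is at least $\gamma'\|E\|_F^2/2$ for all transversal $E$.

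The column norms of $A^*$ lie in $[\mu,r^2]$, and we move them into the coefficients. The conditions of Lemma 3.3 on $X$ and $A^*$ now hold for some $L_0=\mathrm{poly}(r)$ that does not depend on $\zeta_1$. Its condition on the starting point and the noise holds once $\zeta_1$ is small enough. Since $\|W\|_F\le\mathrm{poly}(r)\sigma$, the theorem follows. $\square$

**Proof of Theorem 3.2:** We first treat (a). Put $d_1=d+\lfloor\delta d/2\rfloor$ and $d_2=d+\lfloor2\delta d/3\rfloor$. By Lemma A.1, with probability at least $p-9\beta$, the conclusions of Lemmas 3.4 and 3.5 hold, $\|M\|_\infty\le r$, and:

- (i) every $(d+2)\times d_1$ submatrix of the first $d+2$ rows of $M$ has smallest singular value at least $\mu$;
- (ii) every set of at most $d_2$ columns of $M$ has smallest singular value at least $\mu$.

Fix such an $M$. We show that Algorithm 2 succeeds with probability $1/\mathrm{poly}(r)$. With probability at least $1/2$, it picks a mode given by Lemma 3.4.

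*A noticeable set of inputs has a normal gradient.* Let $\zeta=\mu/(4r^3)$. Choose $C$ so that the bound in Lemma 3.5 is at most $\zeta^2\Lambda^2/8$. This choice depends only on $\delta$ and $\kappa$. The random variable
$$\|v\|^2-\frac{\Lambda^2}8-\zeta^{-2}\sum_jx_j^2\langle v,M_j\rangle^2$$
is at most $4$ and has mean at least $\Lambda^2/4$. It is therefore positive with probability at least $\Lambda^2/16$. In that case,
$$\|v\|\ge\Lambda/3,\qquad |x_j|\,|\langle v,M_j\rangle|\le\zeta\|v\|\quad\text{for all }j.\tag{4}$$

Choose a constant $k$ with $r^{-k}\le\Lambda^2/64$. The probability that more than $k$ non-zero entries of $x$ have magnitude below $r^{-2}$ is at most $r^{-k}$. The probability that some non-zero entry has magnitude below $\Lambda^2/(64r)$ is at most $\Lambda^2/64$. Let $\mathcal E$ be the set of pairs $(\xi,x)$ that satisfy (4) and avoid these two events. It has probability at least $\Lambda^2/32$.

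The actual input is $y=Mx^*+\tau z$, which corresponds in (3) to $x=e^{-\xi}x^*$. Given $\xi\in[-\eta,0]^r$, the density of $e^{-\xi}x^*$ is at least $e^{-r\eta}\ge1/2$ times the density of $x^*$. Hence $(\xi,e^{-\xi}x^*)\in\mathcal E$ with probability at least $\Lambda^2/64$. Assume that this happens.

*The gradient reveals the support.* By (2), the map $w(A,\cdot)$ is Lipschitz with constant $r^{O(1)}/\lambda\le r^{O(1)}/\sigma$. Each recorded vector has second moment $O(d)$. With $\tau=\sigma/\mathrm{poly}(r)$ and polynomially many repetitions, we get $\|\hat v-v\|\le\zeta\Lambda/3\le\zeta\|v\|$ with probability at least $3/4$. For every $j$ with $|x_j|\ge r^{-2}$, (4) then gives
$$|\langle\hat v,M_j\rangle|\le2\zeta r^2\|v\|\le\mu\|\hat v\|/r .$$
So the thresholded set in step 3 misses at most $k$ elements of the support.

This set has fewer than $d_1$ elements. Otherwise, a subset $U_0$ of size $d_1$ would satisfy $\|M_{U_0}^\top\hat v\|\le\mu\|\hat v\|/\sqrt r$. This contradicts (i), because $\hat v$ is non-zero and supported on the first $d+2$ coordinates.

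With probability at least $r^{-k}$, the added indices complete the support. Then $\mathrm{Supp}(x^*)\subseteq U$ and $|U|\le d_2$. By (ii), least squares recovers $x^*$ to within $\tau\|z\|/\mu$. The non-zero entries of $x^*$ have magnitude at least $\Lambda^2/(128r)$, so step 4 is correct for a suitable $\tau=\sigma/\mathrm{poly}(r)$. This proves (a).

For (b), we build an estimator of the form (a). Normalize the columns of $\hat A$, and let a prime denote deletion of the first coordinate. Find the index $j$ and scalar $c$ that minimize $\|c\hat A_j'-(A_1^*)'\|$, and output $c\hat A_{1j}$. By Lemma A.1, any two truncated atoms form a matrix with smallest singular value at least $\mu$.

Write $e=\mathrm{err}(\hat A,A^*)$. The column matched to $A_1^*$ has residual at most $r^2e$, while every other column has residual at least $\mu-r^{O(1)}e$. So the matched column is selected. Its truncation has norm at least $\mu/(2r^2)$, and hence the output is within $r^{O(1)}e$ of $A^*_{11}$. Enlarging $C$ reduces (b) to (a). $\square$

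## 4 Conclusions

We have shown that the compressed sensing step in alternating minimization cannot be avoided. Where efficient stable decoding is possible, alternating minimization recovers the dictionary exactly. Where decoding is hard, no efficient method improves on the $n^{-1/2}$ rate of the method of moments, for any polynomial number of samples. New algorithms and hardness results for stable recovery in either problem now transfer to the other.

Several questions remain. Our converse loses a factor $1+\delta$ in the dimension. It uses the smoothness of the Gaussian coefficient distribution, and does not apply to discrete coefficients. A learner that tolerates only exponentially small noise gives a decoder with the same weakness. This suffices for Corollary 3.3, but not for Theorem 3.1. Finally, our results do not distinguish between polynomials, so they leave open how many samples joint decoding can save.

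## A Proofs for the two reductions

Section A.1 proves the lemmas of Section 3.4. It uses three technical lemmas, which are stated and proved in Section A.2.

### A.1 Proofs of main lemmas

**Proof of Lemma 3.1:** We use two known results.

- *Stable tensor decomposition* [6, Theorem 2.3]. Let $T=\sum_{j\le r}u_j\otimes v_j\otimes w_j$. Suppose the matrices $[u_j]$ and $[v_j]$ have full column rank and polynomially bounded condition numbers. Suppose also that all factors have polynomially bounded norms, and that the directions of the $w_j$ are pairwise inverse polynomially separated. Given $T$ up to entrywise error $e$ divided by a polynomial in these parameters, a randomized polynomial-time algorithm finds every rank-one term to within $e$.
- *Anti-concentration* [8]. A non-zero polynomial $Q$ of degree at most $\ell$ in standard Gaussian variables satisfies $\mathbb P[|Q|\le u\|Q\|_{L^2}]\le O(\ell u^{1/\ell})$.

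Take $\ell=2$ if $r\le d^2/2$, and $\ell=\lceil\kappa\rceil+1$ otherwise. In both cases, the symmetric tensors of order $\ell$ form a space of dimension at least $r$.

We first estimate the polynomials $T_k(u)=\sum_j\langle u,A_j^*\rangle^{2k}$ for $k\le\ell+1$. Given the support $S$, the variable $\langle u,A^*x\rangle$ is Gaussian. Hence
$$\frac{\mathbb E\langle u,A^*x\rangle^{2k}}{(2k-1)!!}=\mathbb E_S\Big(\sum_{j\in S}\langle u,A_j^*\rangle^2\Big)^k=c_kT_k+Q_k(T_1,\dots,T_{k-1}).$$
Here $Q_k$ is an explicit polynomial with bounded coefficients. To obtain the last expression, group the $k$ indices by their pattern of equalities, and apply Möbius inversion on set partitions. This gives
$$c_k=\sum_{i=1}^k\left\{{k\atop i}\right\}(-1)^{i-1}(i-1)!\;\frac{s(s-1)\cdots(s-i+1)}{r(r-1)\cdots(r-i+1)},$$
where the braces denote Stirling numbers of the second kind. In particular,
$$c_1=\frac sr,\qquad c_2=\frac{s(r-s)}{r(r-1)},\qquad c_3=\frac{s(r-s)(r-2s)}{r(r-1)(r-2)} .$$
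These are at least $r^{-3}$, which covers the case $\ell=2$. In the other case, $s/r\le2/d$, so $c_k=(1+o(1))s/r$.

By Chebyshev's inequality, the empirical moments of order at most $2\ell+2$ are within $r^{O(1)}(n^{-1/2}+\sigma)$ of the noiseless moments, with probability $1-\beta/4$. Solving for $T_1,T_2,\dots$ in turn gives the tensor $\sum_j(A_j^*)^{\otimes(2\ell+2)}$ with error of the same form.

Apply the decomposition algorithm with $u_j=v_j=(A_j^*)^{\otimes\ell}$ and $w_j=(A_j^*)^{\otimes2}$. The directions of the $w_j$ are separated by Lemma A.1. For the condition number, fix $j$, and condition on $A^\circ$ and the other atoms. Choose a unit symmetric tensor $V$ orthogonal to all $u_i$ with $i\ne j$. Then $\langle V,u_j\rangle$ is a polynomial in $G_j$ whose top Hermite component has norm $\rho^\ell\sqrt{\ell!}$. By anti-concentration and a union bound, with probability $1-\beta/4$, every $u_j$ is at distance at least $r^{-O(1)}$ from the span of the others. This gives $\sigma_{\min}([u_j])\ge r^{-O(1)}$.

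Each estimated rank-one term determines $\pm A_j^*$, through the top singular value and vector of its flattening, with a further loss of $r^{O(1)}$. To reduce the failure probability of the decomposition to $\beta/4$, repeat it and keep the output with the smallest median matching distance to the other outputs. $\square$

**Proof of Lemma 3.2:** We may assume $\tau\le1$, since a decoder can add noise. Call an $s$-set $S$ *central* if the decoder, run with dictionary $\bar A$, succeeds with probability at least $\gamma/2$ given that the support is $S$. Since $\bar A$ is good, at least a $\gamma/2$ fraction of the sets are central.

Let $S$ be central, and let $S'=(S\setminus\{i\})\cup\{l\}$ with $i\in S$ and $l\notin S\setminus\{i\}$. This includes $S'=S$. Consider a sample with support $S'$ and $\|x\|_\infty\le r-1$. Put $\Delta=\gamma\tau/(32r^2)$. With probability $\Delta/r^3$, step 2 draws $j=l$, $j'=i$ and $|c-x_l|\le\Delta$. The decoder then receives $\bar A\tilde x+\tau z+e$, where $\tilde x$ is $x$ with coordinate $l$ deleted and coordinate $i$ set to $c'$.

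For small $\gamma'$, the expected norm of $e$ is at most $\gamma\tau/8$. So dropping $e$ costs at most $\gamma/8$ in total variation. Dropping the restriction on $\|x\|_\infty$ costs less than $\gamma/8$, and makes $\tilde x$ a standard Gaussian vector on $S$. If the decoder returns $S$, then step 2 proposes $S'$. Therefore
$$\mathbb E[b(x)\mid S']\ge\gamma_1:=\Delta\gamma/(4r^3).$$

A standard Gaussian has magnitude below $\gamma_1/2$ with probability at most $\gamma_1/2$. Since $0\le b\le1$, every unit vector $u$ supported on $S'$ satisfies $\mathbb E[b(x)\langle u,x\rangle^2\mid S']\ge\gamma_1^3/8$. Consequently,
$$\mathbb E\big[b(x)\|P_{S'}^\perp Ex\|^2\;\big|\;S'\big]\ge\frac{\gamma_1^3}8\sum_{j\in S'}\|P_{S'}^\perp E_j\|^2 .$$

A uniform $s$-set can be generated by drawing a uniform $S$, adding a uniform $l\notin S$, and deleting a uniform element of $U=S\cup\{l\}$. So the expectation in the lemma is at least
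$$\frac{\gamma\gamma_1^3}{16r^2}\ \min_S\ \sum_{l\notin S}\ \sum_{j\in U}\ \sum_{i\in U\setminus\{j\}}\|P^\perp_{U\setminus\{i\}}E_j\|^2 .$$
Fix $U$ and $j\in U$. Write $E_j=\sum_{i\in U}c_iA_i^*+e_\perp$, with $e_\perp$ orthogonal to $\mathrm{span}\,A_U^*$. The innermost sum is at least $\|e_\perp\|^2+\mu^2\sum_{i\ne j}c_i^2$. Since $E_j\perp A_j^*$,
$$\|E_j\|^2\le\|E_j-c_jA_j^*\|^2\le2\|e_\perp\|^2+2r^4\sum_{i\ne j}c_i^2 .$$
Thus the innermost sum is at least $\mu^2\|E_j\|^2/(2r^4)$. Every $j\in[r]$ belongs to some set $S\cup\{l\}$, which completes the proof. $\square$

**Proof of Lemma 3.3:** In this proof, write $L=L_0$ and $\nu=\|W\|_F$.

We first bound $\sigma_r(X)$. For $c\in\mathbb R^r$ and a standard basis vector $u\in\mathbb R^d$, apply (1) to the transversal part of $uc^\top$. The left side is at most $\|c^\top X\|^2$. Summing over $u$ gives $d\|c^\top X\|^2\ge(d-1)\|c\|^2/L^2$. Hence $\sigma_r(X)\ge1/(\sqrt2L)$.

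Consider one iteration from a dictionary $A=A^*+E$ with unit columns and $e=\|E\|_F\le1/(80L^3)$. Let $\hat X$ be the fitted coefficients, and put $R=Y-A\hat X$ and $\varrho=\|R\|_F$. If $\hat P_i^\perp$ projects onto the complement of $\mathrm{span}\,A_{S_i}$, then
$$R_i=\hat P_i^\perp(W_i-EX_i),\qquad (\hat X_i-X_i)_{S_i}=A_{S_i}^+(W_i-EX_i).$$
It follows that $\varrho\le Le+\nu$ and $\|\hat X-X\|_F\le2L(Le+\nu)\le1/(20L)$. In particular, $\sigma_r(\hat X)\ge1/(2L)$ and $\|\hat X\|_F\le2L$.

Both dictionaries have unit columns, so the transversal part of $E$ has norm at least $e/2$. Also, $\|\hat P_i^\perp-P_{S_i}^\perp\|_2\le Le$. Thus (1) gives $\varrho\ge e/(2L)-L^2e^2-\nu$, and therefore
$$e\le4L(\varrho+\nu).\tag{5}$$

The least squares update moves $A$ by $\|R\hat X^+\|_F\le2L\varrho$. Normalization at most doubles the distance to $A^*$, and does not change any span. So the next iterate has error at most $12L(\varrho+\nu)$ and residual $\varrho'\le\varrho$. By induction and the hypothesis on $A(0)$, the bound $e\le1/(80L^3)$ holds at every iteration.

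Suppose now that $\varrho\ge4\nu$. Then $e\le5L\varrho$, so $\|E\hat X\|_F\le10L^2\varrho$ and
$$\langle R,E\hat X\rangle=-\varrho^2+\langle R,\,W+E(\hat X-X)\rangle\le-\varrho^2/2 .$$
The least squares solution is at least as good as the candidate $A-E/(200L^4)$. Hence
$$\varrho'^2\le\Big\|R+\frac{E\hat X}{200L^4}\Big\|_F^2\le\Big(1-\frac1{400L^4}\Big)\varrho^2 .$$
The residual at time $t$ is therefore at most $\max\{4\nu,(1-1/(800L^4))^t\varrho_0\}$, where $4L\varrho_0\le1$. The lemma follows from (5). $\square$

In the next two proofs, $A$ also denotes the first $d$ rows of $M$, and $B$ denotes the next two rows. Thus $HM=A+\eta hB$. For a function $\Theta$ on $\mathbb R^{d\times r}$, put
$$(\mathcal R\Theta)(A,B)=\mathbb E_h\,\Theta(A+\eta hB).$$
We write $\partial_{ij}$ for the derivative in $A_{ij}$.

**Proof of Lemma 3.4:** Let $p_\lambda(A)$ be the probability that $|\hat\alpha-A_{11}|<\epsilon$ for a fixed dictionary $A$ at noise level $\lambda$. Put $\bar p_\lambda(M)=\mathbb E_{h,\xi}\,p_\lambda(HMe^\xi)$.

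Condition on $A^\circ,B,h$ and $\xi$, with $\|B\|_\infty\le r$. The entries of $HMe^\xi$ are then independent Gaussians. Their means are within $3\eta r$ of those of $A$, and their standard deviations are in $[(1-\eta)\rho,\rho]$. The two laws are therefore within total variation $3\eta r^3/\rho\le\beta$. Hence $\mathbb E\,\bar p_\sigma(M)\ge p-2\beta$, and $\bar p_\sigma(M)\ge\beta$ with probability at least $p-3\beta$.

Let $F(A)$ be the expectation of $f$ in mode I, so that $|F|\le1$. Apply Lemma A.2 to $\Theta(A)=F(Ae^\xi)$, and use Markov's inequality. Outside a further event of probability $2\beta$,
$$\big|\mathbb E_{h,\xi}\,(\partial_{11}F)(HMe^\xi)\big|\le\frac{8}{\rho\eta\sqrt\beta}=r^{O(1)} .\tag{6}$$

Fix $M$ with $\bar p_\sigma(M)\ge\beta$ and (6). Define
$$u(\xi,x)=\mathbb E_h\,w_a(HMe^\xi,HMe^\xi x).$$
Let $\chi(x)=x_1$ in mode I and $\chi(x)=-1$ in mode II. We claim that $\mathbb E[\chi u]\ge\Lambda$ in one of the modes.

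The joint density of the coefficients $x^{(i)}$ and the samples $Ax^{(i)}+\lambda z^{(i)}$ has logarithmic derivative $\sum_ix^{(i)}_1z^{(i)}_1/\lambda$ in $A_{11}$. Its logarithmic derivative in $\log\lambda$ is $\sum_i(\|z^{(i)}\|^2-d)$. Since the samples are shuffled, all $n$ terms contribute equally below.

*Case 1: $\bar p_{\lambda_*}(M)\ge\beta/2$.* We use mode I. The estimator is not given $A_{11}$, so $F$ is Lipschitz in this entry. Differentiating the clipping function and the density gives, almost everywhere,
$$\partial_{11}F(A)=-\frac{p_{\lambda_*}(A)}\epsilon+\frac n{\lambda_*}\,\mathbb E_x\big[x_1w_1(A,Ax)\big].$$
Evaluate this at $HMe^\xi$, average, and apply (6). Since $1/\epsilon\ge r^C$, for large $C$ we obtain
$$\mathbb E[\chi u]\ge\frac{\lambda_*}n\Big(\frac\beta{2\epsilon}-r^{O(1)}\Big)\ge\Lambda .$$

*Case 2: $\bar p_{\lambda_*}(M)<\beta/2$.* Then $\sigma<\lambda_*=\epsilon/(dJ)$, and we use mode II. Here $w_a=\mathbb E_z[\varphi\cdot(z_a^2-1)]$, so
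$$\frac{\partial p_\lambda(A)}{\partial\log\lambda}=nd\;\mathbb E_{a,x}\,w_a(A,Ax).$$
Integrating over $\log\lambda$ gives
$$\mathbb E[\chi u]=\frac{\bar p_\sigma(M)-\bar p_{\lambda_*}(M)}{nd\log(\lambda_*/\sigma)}\ge\frac\beta{2ndJ}=2\Lambda .$$

This proves the claim. By (3), coordinate $a$ of $v$ equals $\mathbb E_\theta\,u(\xi+\theta,e^{-\theta}x)$. Lemma A.3 now gives
$$\Lambda\le\mathbb E[\chi u]=\mathbb E[g\,v_a]\le\big(2\,\mathbb E\|v\|^2\big)^{1/2}.\qquad\square$$

**Proof of Lemma 3.5:** Fix the mode, $\lambda$, $a$ and $\xi$. Let $\bar\varphi(A)$ be the mean of $f$ for dictionary $A$, and define
$$\Phi(A,x)=\mathbb E_z\big[(\varphi(A,Ax+\lambda z)-\bar\varphi(A))\,q(z)\big],\qquad \Psi(A,x)=\mathbb E_\theta\,\Phi(Ae^{\xi+\theta},e^{-\theta}x).$$
Let $\Psi^{(j)}$ be defined in the same way as $\Psi$, but with $\theta_j=0$. These functions are bounded, measurable in $A$, and smooth in $x$.

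The centered conditional expectations of $f$ given the individual samples are orthogonal projections of $f$ onto mutually orthogonal subspaces. They have equal variances, whose sum is at most $\mathrm{Var}(f)\le1$. Since $\mathbb E q^2=1$, Cauchy–Schwarz gives $\mathbb E_x\Phi(A,x)^2\le1/n$ for **every** $A$.

The density of $e^{-\theta}x$ is at most $e^{\sum_j\theta_j}$ times that of $x$. This factor has mean $(1-1/K)^{-r}\le2$. Therefore, for every $A$,
$$\mathbb E_x\Psi(A,x)^2\le2/n,\qquad \mathbb E_x\Psi^{(j)}(A,x)^2\le2/n .\tag{7}$$

By (2), (3) and the chain rule,
$$\lambda\,\partial_{x_j}\mathcal R\Psi=e^{\xi_j}\langle v,M_j\rangle .\tag{8}$$
It remains to bound the left side.

The function $\Psi$ is the average of $\Psi^{(j)}$ along the flow $(A_j,x_j)\mapsto(e^uA_j,e^{-u}x_j)$, with weight $Ke^{-Ku}$ on $u\ge0$. Its derivative along the flow is therefore $K(\Psi-\Psi^{(j)})$. In the sense of distributions,
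$$\sum_{i=1}^dA_{ij}\,\partial_{ij}\Psi-x_j\,\partial_{x_j}\Psi=K(\Psi-\Psi^{(j)}).$$
For fixed $B$, the operator $\mathcal R$ is a convolution in $A$, and so commutes with derivatives. Applying it gives, almost everywhere,
$$x_j\,\partial_{x_j}\mathcal R\Psi=\sum_{i=1}^d\partial_{ij}\mathcal R(A_{ij}\Psi)-d\,\mathcal R\Psi-K\,\mathcal R(\Psi-\Psi^{(j)}).$$

Take $L^2$ norms over $(M,x)$, restricted to $\|M\|_\infty\le r$. Lemma A.2 with $V=2(r+1)^2/n$ bounds each term of the sum, and (7) bounds the other terms. The norm of the left side is thus at most
$$\Big(\frac{4d(r+1)}{\rho\eta}+d+2K\Big)\sqrt{\frac2n}=\frac{r^{O(1)}}{\sqrt n}.$$
Now use (8), together with $\lambda\le\lambda_*$ and $e^{\xi_j}\ge1/2$. Sum over $j$, and average over $\lambda$, $a$ and $\xi$. Markov's inequality in $M$, applied to each mode, completes the proof. $\square$

### A.2 Main Technical Lemmas

The first lemma says that smoothed dictionaries are robustly in general position.

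**Lemma A.1 (General position).** *Let $Q\in\mathbb R^{a\times r}$ have independent Gaussian entries with variance $\rho^2$ and arbitrary means.*

*1. If $a,b\le2d$ and $|a-b|\ge\delta d/4$, then with probability at least $1-r^{-d}$, every $a\times b$ submatrix has smallest singular value at least $\mu$.*

*2. Let $a=d$, and fix $x$ with support $S$ of size $s$. With probability at least $1-r^{-d}$, every $s$-set $S'\ne S$ satisfies $\mathrm{dist}(Qx,\mathrm{span}\,Q_{S'})\ge\mu\min_{j\in S}|x_j|$.*

**Proof:** A Gaussian vector with covariance $\rho^2I$, in dimension at least $\delta d/4$, has norm at most $\mu r$ with probability at most $(\mu r/\rho)^{\delta d/4}=r^{-4d}$. This holds for any mean.

For part 1, transpose the submatrix if necessary so that it is tall. The distance from any column to the span of the others is the norm of such a vector. The smallest singular value is at least the least of these distances divided by $\sqrt{2d}$. A union bound over at most $2d\,r^{2d}$ distances proves the claim.

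For part 2, pick $j\in S\setminus S'$ and condition on all columns except $Q_j$. The projection of $Qx/x_j$ onto the complement of $\mathrm{span}\,Q_{S'}$ is again such a vector. Take a union bound over at most $r^d$ sets. $\square$

The next lemma is the key to Lemma 3.5. The operator $\mathcal R$ averages over only $2d$ of the $dr$ directions. Because these directions are random, it still gains a full derivative in every direction.

**Lemma A.2 (Two spare measurements gain a derivative).** *Let $M$ satisfy (A1). Let $\Theta$ be a random, locally bounded, measurable function on $\mathbb R^{d\times r}$, independent of $M$. Suppose $\mathbb E\,\Theta(A)^2\le V$ for every fixed $A$ with $\|A\|_\infty\le r+1$. Then $\mathcal R\Theta$ almost surely has weak derivatives in $A$, and for all $i,j$,*
$$\mathbb E\big[\mathbf 1\{\|M\|_\infty\le r\}\,(\partial_{ij}\mathcal R\Theta)^2\big]\le\frac{15V}{\rho^2\eta^2}.$$

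**Proof:** Condition on the mean matrix in (A1), so that the entries of $A$ and $B$ are independent Gaussians.

First let $\Theta$ be square integrable for Lebesgue measure. For fixed $B$, the operator $\mathcal R$ multiplies the Fourier transform at frequency $\Omega\in\mathbb R^{d\times r}$ by
$$\prod_{i'\le d}\ \prod_{b\le2}\mathrm{sinc}\Big(\eta\sum_{l}\Omega_{i'l}B_{bl}\Big),\qquad \mathrm{sinc}(u)=\frac{\sin u}u .$$
Keep the two independent factors with $i'=i$, and bound the others by $1$. The density of $B_{bj}$ is at most $1/(\rho\sqrt{2\pi})$, and $\int\mathrm{sinc}^2=\pi$. So each retained factor has mean square at most $\sqrt{\pi/2}/(\rho\eta|\Omega_{ij}|)$. Together, they cancel the factor $\Omega_{ij}^2$ that comes from differentiation. By Plancherel's theorem,
$$\mathbb E_B\int(\partial_{ij}\mathcal R\Theta)^2\,dA\le\frac{\pi}{2\rho^2\eta^2}\int\Theta^2\,dA .\tag{9}$$

We now localize. Tile $\mathbb R^{d\times r}$ by cubes $Q$ of side $\rho/(dr)$. Let $Q^+$ be the concentric cube that is larger by a factor $1+1/(dr)$ in side, so that $\mathrm{vol}(Q^+)\le e\,\mathrm{vol}(Q)$. If $\|B\|_\infty\le r$, then $\|\eta hB\|_\infty\le2\eta r<\rho/(2d^2r^2)$. Hence $\mathcal R\Theta=\mathcal R(\Theta\mathbf 1_{Q^+})$ on a neighborhood of $Q$.

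For each cube that meets $\{\|A\|_\infty\le r\}$, (9) therefore gives
$$\mathbb E\Big[\mathbf 1\{\|B\|_\infty\le r\}\int_Q(\partial_{ij}\mathcal R\Theta)^2\,dA\Big]\le\frac{\pi eV}{2\rho^2\eta^2}\,\mathrm{vol}(Q).$$
Multiply by the supremum of the density of $A$ on $Q$, and sum over the cubes. A one-dimensional Gaussian density with variance $\rho^2$ has total variation less than $1/\rho$. The upper Riemann sum of the density of $A$ is thus at most $(1+1/(dr))^{dr}\le e$. Since $\pi e^2/2<15$, the lemma follows. $\square$

The last lemma shows that averaging over $\theta$ does not destroy the correlation found in Lemma 3.4.

**Lemma A.3 (Undoing the random rescaling).** *Let $\xi$ and $\theta$ be as in Algorithm 2, independent of $x$. Let $\chi(x)=x_1$ or $\chi(x)=-1$. There is a function $g(\xi,x)$ with $\mathbb E g^2\le2$ such that, for every bounded measurable $u$,*
$$\mathbb E\big[g(\xi,x)\,u(\xi+\theta,e^{-\theta}x)\big]=\mathbb E\big[\chi(x)\,u(\xi,x)\big].$$

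**Proof:** Condition on the support $S$. If $\chi=x_1$ and $1\notin S$, take $g=0$. Otherwise, both signed measures factor over the coordinates. We take $g=\pm\prod_jg_j$, with the minus sign when $\chi=-1$.

Fix $j\in S$, and drop the index from $\xi_j$, $\theta_j$ and $x_j$. Let $c=1$ if $j=1$ and $\chi=x_1$, and let $c=0$ otherwise. The target signed density is $\Gamma(\xi,x)=x^c\,\omega(\xi)\,e^{-x^2/2}/\sqrt{2\pi}$. The map $(\xi,x)\mapsto(\xi+\theta,e^{-\theta}x)$ acts on densities by $(\mathcal T_\theta\Gamma)(\xi,x)=e^\theta\,\Gamma(\xi-\theta,e^\theta x)$. Since $\omega$ is continuously differentiable on $\mathbb R$,
$$-\frac d{d\theta}\big(e^{-K\theta}\mathcal T_\theta\Gamma\big)=Ke^{-K\theta}\,\mathcal T_\theta\Big(\Gamma+\frac{\partial_\xi\Gamma-\partial_x(x\Gamma)}K\Big).$$
Integrating over $\theta\ge0$ shows that the random map sends the density in parentheses to $\Gamma$. We may therefore take
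$$g_j=x^c\Big(1+\frac{\omega'(\xi)/\omega(\xi)+x^2-1-c}K\Big).$$
For $j\notin S$, the same calculation gives $g_j=1+\omega'(\xi)/(K\omega(\xi))$.

The variable $\omega'/\omega$ has mean zero and second moment $4\pi^2/\eta^2$. Computing the Gaussian moments gives
$$\mathbb E g_j^2\le1+\frac{2c}K+\frac{4\pi^2/\eta^2+7}{K^2}.$$
At most one coordinate has $c=1$, and $K=20r/\eta$. The product of these bounds is therefore at most $2$. $\square$
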